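# Exact information frontier for a diffusing navigator at a harmonic concentration peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell that stays near a chemoattractant peak runs a loop in which its position drives a noisy sensor and the sensor drives a noisy motor. Das and ten Wolde recently expressed the localization of one linear model of this loop through its feedforward and feedback transfer entropies. Here we ask how much better any other signaling network could do with the same two information rates. We answer exactly for an overdamped cell in one dimension that reads the gradient of a harmonic peak through additive white noise. The causal rule between readout and motor may be nonlinear, random and of unlimited memory. We find the whole Pareto frontier and prove that a linear rule attains every point of it. In particular, a cell with diffusion constant $D$ and positional variance $\sigma_x^2$ obeys $D/\sigma_x^2\le C\,\dot{\mathcal T}_{\rm FF}^{2/3}\dot{\mathcal T}_{\rm FB}^{1/3}$, with best constant $C=1.3421\ldots$. A single linear signaling variable already reaches $4/3$ in the limit of weak feedback. The frontier holds asymptotically for cells with inertia in shallow gradients. Linear optimality is not a general principle: in a diverging flow, as the gradient vanishes, a quantized rule needs unboundedly less feedback information than any linear time-invariant one.

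---

Information limits how well a noisy system can be controlled. Such limits are known for bacterial chemotaxis [1], for the suppression of molecular fluctuations [2], and for broad classes of control problems [3–5]. They concern the information that travels from the controlled system to its controller.

Das and ten Wolde [6] brought the return path into this picture. For a cell near a concentration peak, they derived a Behavioral Equation of State (BEST) that gives the localization in terms of the feedforward and the feedback transfer entropy. Their cell has one linear signaling variable, whose relaxation time also sets the unit of feedback information. A general network has many variables and no distinguished relaxation time. We therefore ask: given only the two information *rates*, what is the best localization that any network can achieve?

The usual route to such a limit is closed. Feedforward bounds rest on the fact that Gaussian fluctuations have the largest entropy at a given variance. The feedback information, however, is the amount by which the entropy rate of the trajectory exceeds that of free diffusion. At a given power spectrum, Gaussian trajectories are thus the most expensive ones. Moreover, the cell's actions determine what can be inferred from its path. This is the feature that lets nonlinear controllers win in Witsenhausen's problem [7, 8].

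We show that, for an overdamped cell with a linear noisy readout, linear rules are nevertheless optimal. We bound what nonlinearity can save in information by a Hankel operator, and prove that this saving never outweighs the added variance. The result is an exact frontier, valid at every gradient steepness and actuation strength.

## Results

### Spatial sensing with an arbitrary signaling network

The position $x$ of the cell and its integrated gradient readout $y$ start at zero and obey

$$dx=u\,dt+\sqrt{2D}\,dW,\qquad dy=-Gk\,x\,dt+\sqrt{2D_f}\,dB. \tag{1}$$

Here $k$ is the curvature of the peak, $G$ is the sensory gain, and $W,B$ are independent Brownian motions.

A *navigator* is a rule that computes the steering velocity $u_t$ causally from the record $y_{[0,t]}$ and from internal randomness $U$, independent of $(W,B)$. We require $\mathbb E\int_0^Tu^2dt<\infty$ for all $T$. We also require the loop to be well posed in the usual sense [9]: $y_{[0,t]}$ is a function of $(U,y^0_{[0,t]})$, where $y^0$ is the record that the same noise would produce with $u=0$. This holds, for example, for every rule with a positive delay and for every Lipschitz rule.

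The model of Ref. [6], with its velocity relaxation rate $H$ sent to infinity at fixed $D=D_v/H^2$ and $J/H$, is the navigator $df=-Ff\,dt+dy$, $u=(J/H)f$. The trajectories of $f$ and $y$ determine each other. For a general navigator we therefore take the sensory output to be the whole internal record $(U,y)$.

The performance and the two transfer entropy rates, in the conditional-variance form used in Ref. [6], are

$$\frac1{\mathcal P}=\sigma_x^2=\overline{\operatorname{Var}x_t},\qquad 
\dot{\mathcal T}_{\rm FF}=\frac{G^2k^2}{4D_f}\,\overline{\mathbb E\operatorname{Var}(x_t\,|\,U,y_{[0,t]})},\qquad
\dot{\mathcal T}_{\rm FB}=\frac1{4D}\,\overline{\mathbb E\operatorname{Var}(u_t\,|\,x_{[0,t]})}. \tag{2}$$

The bar denotes $\limsup_{T\to\infty}T^{-1}\int_0^Tdt$, so no steady state is assumed.

The cell knows its own steering, and $(U,y)$ and $(U,y^0)$ carry the same information. Its uncertainty about $x$ is therefore the Kalman–Bucy error of the unsteered cell, whatever the rule. This fixes the feedforward rate and leaves two dimensionless variables, the efficiency $\eta$ and the information ratio $R$:

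$$\dot{\mathcal T}_{\rm FF}=\frac\kappa2,\qquad \kappa=Gk\sqrt{D/D_f},\qquad 
\eta=\frac{D\mathcal P}{\dot{\mathcal T}_{\rm FF}},\qquad R=\frac{\dot{\mathcal T}_{\rm FB}}{\dot{\mathcal T}_{\rm FF}}. \tag{3}$$

The known feedforward limit [5] reads $\eta\le1$. We determine the largest $\eta$ at each $R$.

### A linear navigator is optimal among all navigators

The frontier is parametrized by $\lambda>0$. Write $\langle g\rangle_\lambda=\frac1\pi\int_{-\infty}^\infty g(\omega)\,\lambda\,d\omega/(\lambda^2+\omega^2)$. There are a unique constant $b>0$ and a unique function $r(\omega)>0$ with

$$r+(\lambda^2+\omega^2)\frac{r}{1+r}=b^2,\qquad \langle\log r\rangle_\lambda=0. \tag{4}$$

The first equation is a quadratic for $r$, and the second fixes $b$. Define

$$\frac1{\eta_\lambda}=\frac{1+\langle r\rangle_\lambda}{2},\qquad 
R_\lambda=\frac1{2\pi\lambda}\int_{-\infty}^\infty\log(1+r)\,d\omega-1. \tag{5}$$

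**Result 1.** *For every $\lambda>0$, every navigator of Eq. 1 satisfies*

$$\frac1\eta+\lambda^2R\ \ge\ \frac1{\eta_\lambda}+\lambda^2R_\lambda, \tag{6}$$

*and a linear time-invariant navigator has $\eta=\eta_\lambda$ and $R=R_\lambda$. The points $(R_\lambda,\eta_\lambda)$ form the graph of a strictly increasing function $\eta_*$ on $(0,\infty)$, with limits $\eta_*(0)=0$ and $\eta_*(\infty)=1$. Hence*

$$D\mathcal P\ \le\ \dot{\mathcal T}_{\rm FF}\;\eta_*\!\left(\dot{\mathcal T}_{\rm FB}/\dot{\mathcal T}_{\rm FF}\right), \tag{7}$$

*and equality is attainable at every pair of finite positive rates.*

Eq. 7 contains no timescale of the signaling network. Since $\eta_*<1$ at finite $R$, reaching the feedforward limit with this sensor takes an infinite feedback information rate.

### Localization is bounded by the cube root of feedback information

Let $K$ and $E$ be the complete elliptic integrals, and let $\ell=0.9089\ldots$ be the modulus at which $K(\ell)=2E(\ell)$. Put

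$$v_*=\frac{K(\ell)}{3\pi\,[\ell^2(1-\ell^2)]^{3/4}}=1.0554\ldots,\qquad 
c_0=\frac2\pi\int_0^1\sqrt{\frac{1-w^2}{1+w^2}}\,dw=0.4532\ldots \tag{8}$$

**Result 2.** *Every navigator of Eq. 1 satisfies*

$$D\mathcal P\ \le\ C\,\dot{\mathcal T}_{\rm FF}^{2/3}\,\dot{\mathcal T}_{\rm FB}^{1/3},\qquad C=(3/v_*^4)^{1/3}=1.3421\ldots \tag{9}$$

*The constant cannot be lowered, because*

$$\eta_*(R)\sim CR^{1/3}\quad(R\to0),\qquad\text{while}\qquad \frac1{\eta_*(R)}-1\sim\frac{c_0^2}{R}\quad(R\to\infty). \tag{10}$$

In particular, no rule can localize this cell without feedback information. When feedback is scarce, halving the variance at a fixed feedforward rate takes eight times as much of it.

### One signaling variable is nearly optimal at both ends of the frontier

For the one-variable navigator, let $j=(J/F)\sqrt{D_f/D_v}$. The BEST for all gradients, Eq. 5 of Ref. [6], becomes in the overdamped limit

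$$\frac1\eta=\frac12\Big(j+\frac1j\Big)+\frac{\sqrt{1+j^2}-1}{2R}. \tag{11}$$

The parameters $J$ and $F$ set $j$ and $R$ independently. Optimizing over $j$ gives the following comparison.

| | Best one-variable navigator | Best navigator of any kind |
|---|---|---|
| $\eta/R^{1/3}$ as $R\to0$ | $4/3\approx1.3333$ | $C\approx1.3421$ |
| $R\,(1/\eta-1)$ as $R\to\infty$ | $(\sqrt2-1)/2\approx0.2071$ | $c_0^2\approx0.2054$ |

In both limits, no network improves on the minimal model by as much as one percent. We have not proved such a comparison for all intermediate $R$. As an illustration, numerical quadrature at $\lambda=1$ gives $R\approx0.286$ and $\eta_*\approx0.704$, against $0.702$ from Eq. 11.

The table also places the optimal feedback information of Ref. [6], $\dot{\mathcal T}_{\rm FB}/F=(\sqrt2-1)/2$. That optimum concerns information per relaxation time, at the large-$R$ end of the frontier. The rate itself has no optimum, since $\eta_*$ is strictly increasing.

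### The frontier survives inertia in shallow gradients

We now restore the motor of Ref. [6], $dx=v\,dt$ and $dv=H(u-v)\,dt+\sqrt{2D_v}\,dW$ with $v_0=0$, and keep the rule for $u$ arbitrary. Eq. 2 applies with $D=D_v/H^2$.

The feedforward rate is again independent of the rule, so it has the value computed in Ref. [6]. With $\epsilon=\kappa/H$, it is $\mathcal T_{\rm FF}=\dot{\mathcal T}_{\rm FF}/H=(\sqrt{1+2\epsilon}-1)/2$. The unit of performance there is $\mathcal P_0=H/D$.

**Result 3.** *For $\epsilon<2$, every navigator with this motor satisfies*

$$\frac{\mathcal P}{\mathcal P_0}\le\frac\epsilon2\left(\frac{1+\epsilon}{1-\sqrt{\epsilon/2}}\right)^2\eta_*(R). \tag{12}$$

*As $\epsilon\to0$, the right side is $[1+O(\sqrt{\mathcal T_{\rm FF}})]\,\mathcal T_{\rm FF}\,\eta_*(R)$, uniformly in $R$. In this limit every point of the frontier is approached by linear navigators.*

### In a diverging flow, a nonlinear navigator wins

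Finally, we let a flow carry the overdamped cell away from the peak, so that $dx=(\gamma x+u)\,dt+\sqrt{2D}\,dW$ with $\gamma>0$.

**Result 4.** *For $\kappa\le\gamma$, a quantized navigator keeps $\sigma_x^2$ finite with $\dot{\mathcal T}_{\rm FB}/\gamma$ below an absolute constant. Among linear time-invariant navigators with finite $\sigma_x^2$, the infimum of $\dot{\mathcal T}_{\rm FB}/\gamma$ diverges as $\kappa/\gamma\to0$.*

Linear dynamics, Gaussian noise and a quadratic objective are thus not enough to explain Result 1.

## Discussion

For a diffusing cell with a linear noisy readout, the two transfer entropy rates determine the best possible localization, whatever network lies between readout and motor. The exponents in Eq. 9 can be found by optimizing the model of Ref. [6] over its relaxation time. What is new here is that no network can improve them, together with the best constant and the full frontier.

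Leighton et al. [5] bound the feedforward rate for general dynamics and sensors. Applied to our cell, their bound is $\eta\le1$, which Eq. 7 strictly improves at every finite feedback rate. The rate–cost theories of Refs. [3, 4] also charge only for the forward direction.

Two other recent studies treat both directions. Chen et al. [10] derive a scaling relation for single-step transfer entropies in a minimal model. Tkačik, Gagrani and Khammash [11] minimize sensing and actuation information over the parameters of the antithetic controller, within the linear-noise approximation. Both work within a fixed architecture, whereas we optimize over all causal rules for a simpler system.

Several of our tools come from elsewhere. Measuring information by the drift that a Brownian motion acquires under conditioning is an idea from mathematical finance [12]. Poisson-integral constraints on feedback loops are classical [13], and our Hankel estimate uses the elementary half of Nehari's theorem [14]. The rule in Result 4 follows the quantization strategies for Witsenhausen's problem [7, 8].

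Our assumptions restrict the two ends of the loop. The readout has a fixed gain and additive white noise, and feedforward information is measured there. Any internal noise that reaches the steering command counts as part of the sensory output. Discrete receptor events, the exact frontier at finite inertia, and temporal sensing are not covered.

## Materials and Methods

### Units and cited results

Fix $\lambda>0$. Measure time in units of $\lambda/\kappa$, rescale $x$ and $y$ so that both noises have unit strength, and reverse the signs of $y$ and $B$. Then

$$dx=u\,dt+dW,\qquad dy=\lambda x\,dt+dB,\qquad \frac1\eta+\lambda^2R=\lambda\,(\sigma_x^2+2\dot{\mathcal T}_{\rm FB}). \tag{13}$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(0,\infty)$. The Laplace transform $g\mapsto\hat g$ maps $L^2$ isometrically onto the Hardy space $\mathcal H^2$ of the right half-plane, with measure $d\omega/2\pi$ on $s=i\omega$. From here on, a bar on a function of $s$ is complex conjugation. We use three standard facts.

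**(a)** Let $d\zeta=\beta_t\,dt+dW$, where $\beta$ is a causal functional of $\zeta$ and of a message $\Theta$ independent of $W$. If $\zeta$ is causally determined by $(\Theta,W)$ and $\mathbb E\int_0^T\beta^2dt<\infty$, then $I(\Theta;\zeta_{[0,T]})=\frac12\int_0^T\mathbb E\operatorname{Var}(\beta_t|\zeta_{[0,t]})\,dt$ [15].

**(b)** If $e^{\psi(X,Y)}$ has mean one under the product of the marginals, then $I(X;Y)\ge\mathbb E\,\psi(X,Y)$ [16].

**(c)** The product of two $\mathcal H^2$ functions and a bounded analytic function integrates to zero along the imaginary axis.

### A lower bound for arbitrary navigators

For real $\varphi\in L^2$, define the Hankel operator $(\Gamma g)(t)=\int_0^\infty\varphi(t+\tau)g(\tau)\,d\tau$. When it is bounded on $L^2$, put

$$\mathcal L(g,h)=\|g\|^2-\|\Gamma g\|^2+\|h\|^2-\|\Gamma h\|^2+2(\varphi,h).$$

We show that, **if $\|\Gamma\|\le1$**, every navigator satisfies

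$$\sigma_x^2+2\dot{\mathcal T}_{\rm FB}\ \ge\ \inf\{\mathcal L(g,g'/\lambda):\ g,g'\in L^2,\ g(0)=1\}. \tag{14}$$

We may assume $\sigma_x^2<\infty$.

*Step 1: information.* Let $\mathcal F_t$ be generated by $(U,W_{[0,t]},B_{[0,t]})$. By well-posedness, it is also generated by $(U,x_{[0,t]},B_{[0,t]})$. Martingale representation gives random kernels with

$$x_t=\mathbb E[x_t|U]+\int_0^tX_W(t,t')\,dW_{t'}+\int_0^tX_B(t,t')\,dB_{t'}.$$

Fix a horizon $T$. Let $X_W^{t'}(\tau)=X_W(t'+\tau,t')$ for $t'+\tau\le T$, and zero otherwise. Define $X_B^{t'}$ in the same way. The Itô isometry gives

$$\int_0^T\operatorname{Var}x_t\,dt\ \ge\ \mathbb E\int_0^T\big(\|X_W^{t'}\|^2+\|X_B^{t'}\|^2\big)dt'. \tag{15}$$

Let $\alpha_t$ be $\int_t^T\varphi(t''-t)\,x_{t''}\,dt''$ minus its conditional mean given $\mathcal F_t$. It is a function of $(x_{[0,T]},U,B_{[0,t]})$. By stochastic Fubini,

$$\alpha_t=\int_t^T(\Gamma X_W^{t'})(t'-t)\,dW_{t'}+\int_t^T(\Gamma X_B^{t'})(t'-t)\,dB_{t'}.$$

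On a grid $t_i$ of spacing $\Delta t$, set

$$\psi=\sum_i\Big[\alpha_{t_i}(B_{t_{i+1}}-B_{t_i})-\tfrac12\alpha_{t_i}^2\Delta t\Big].$$

When $x$ is drawn independently of $(U,B)$, successive conditioning shows that $e^\psi$ has mean one. By (b), $I_T=I(U,B_{[0,T]};x_{[0,T]})\ge\mathbb E\psi$.

We evaluate $\mathbb E\psi$ with the Itô isometry and let $\Delta t\to0$. Dominated convergence applies, since each $\Gamma g$ is continuous and bounded by $\|\varphi\|\|g\|$. Extending the subtracted integrals from $(0,t')$ to $(0,\infty)$, we obtain

$$2I_T\ \ge\ \mathbb E\int_0^T\Big[2(\varphi,X_B^{t'})-\|\Gamma X_W^{t'}\|^2-\|\Gamma X_B^{t'}\|^2\Big]dt'. \tag{16}$$

By (a), $\limsup I_T/T=\dot{\mathcal T}_{\rm FB}$.

*Step 2: averaging.* Since $\|\Gamma\|\le1$, the functional $\mathcal L$ is convex. Let $g_T=T^{-1}\mathbb E\int_0^TX_W^{t'}dt'$ and $h_T=T^{-1}\mathbb E\int_0^TX_B^{t'}dt'$. Adding Eqs. 15 and 16 and applying Jensen's inequality gives

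$$\frac1T\Big(\int_0^T\operatorname{Var}x_t\,dt+2I_T\Big)\ \ge\ \mathcal L(g_T,h_T). \tag{17}$$

Eq. 15 also gives $\|g_T\|^2+\|h_T\|^2\le\sigma_x^2+o(1)$.

*Step 3: the cell cannot tell displacement from sensor noise.* The variable $x_t-W_t$ is a function of $(U,y^0_{[0,t]})$, where $dy^0=\lambda W\,dt+dB$. Any Wiener integral of $(W,B)$ that is orthogonal to $y^0_{[0,t]}$ is independent of $(U,y^0_{[0,t]})$. Hence the projection of $x_t-W_t$ on the Wiener integrals is an integral against $dy^0$. For the mean kernels $a_W=\mathbb EX_W$ and $a_B=\mathbb EX_B$, this says

$$a_W(t,t')=1+\lambda\int_{t'}^ta_B(t,t'')\,dt''. \tag{18}$$

Now $g_T(\tau)=T^{-1}\int_\tau^Ta_W(t,t-\tau)\,dt$ for $\tau\le T$, and likewise for $h_T$. Therefore $g_T(0)=1$ and

$$g_T'(\tau)=\lambda h_T(\tau)-T^{-1}a_W(\tau,0)\,\mathbf 1_{\tau\le T}.$$

Eq. 18 gives $a_W(t,0)^2=1+2\lambda\int_0^ta_Wa_B\,dt'\le1+\lambda\operatorname{Var}x_t$. Thus $\|g_T'-\lambda h_T\|=O(T^{-1/2})$. Since $\mathcal L$ is uniformly continuous on bounded sets, Eq. 17 implies Eq. 14.

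### Construction of the optimal navigator

The root $r$ in Eq. 4 increases strictly from $0$ to $\infty$ with $b$, and $r\sim b^2/\omega^2$ at large $\omega$. Hence $b$ exists, is unique, and depends continuously on $\lambda$. Since $r<b^2$, we have $b>1$.

Put $S=(1+r)/(\lambda^2+\omega^2)$, so that Eq. 4 reads $r+r/S=b^2$. Let $A$ and $N$ be the minimum-phase (outer) functions, positive for $s>0$, with $|A|^2=r$ and $|N|^2=S$ on the axis.

Both $(1+\omega^2)r$ and $(1+\omega^2)S$ are positive and real-analytic on $\mathbb R\cup\{\infty\}$. So $(1+s)A$ and $(1+s)N$ are analytic and nonzero on the closed half-plane, including infinity. The Poisson formula gives

$$A(\lambda)=1,\qquad sA=b+O(s^{-1}),\qquad sN=1+\frac ns+O(s^{-2}),$$

where $n=\frac1{2\pi}\int\log(\omega^2S)\,d\omega=\lambda R_\lambda$. Define

$$M_W=\frac{\lambda A-s}{\lambda^2-s^2},\qquad M_B=\frac{sA-\lambda}{\lambda^2-s^2}. \tag{19}$$

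The poles at $s=\lambda$ cancel, $M_W=1/s+O(s^{-3})$, and $M_B=O(s^{-2})$. These are therefore transforms of kernels $m_W,m_B$ that lie in $L^2$ together with their derivatives, with $m_W(0)=1$ and $m_B(0)=0$. Substitution gives

$$sM_W-\lambda M_B=1,\qquad \lambda M_W-sM_B=A,\qquad |M_W|^2+|M_B|^2=S\ \text{ on the axis}. \tag{20}$$

The first identity says $m_W'=\lambda m_B$.

Steer with $u=m_B'*dy^0$, where $*$ is convolution from time zero. The Volterra relation $dy=dy^0+\lambda(m_B*dy^0)\,dt$ is causally invertible. So this is a well-posed linear filter of $dy$, with transfer function $M_B/M_W$. It produces $x=m_W*dW+m_B*dB$, and hence

$$\sigma_x^2=\int S\,\frac{d\omega}{2\pi}=\frac1{\lambda\eta_\lambda}.$$

To bound its feedback information, estimate $u$ by applying the bounded causal filter $s-1/N$ to $x$. The responses of the error to $dB$ and $dW$ have transforms $Y_1$ and $-Y_2$, where

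$$Y_1=\frac{M_B}N,\qquad Y_2=1-\frac{M_W}N=\frac ns+O(s^{-2}).$$

Both lie in $\mathcal H^2$. By Eq. 20, $|Y_1|^2+|Y_2|^2=2\operatorname{Re}Y_2$ on the axis. Closing the contour on the right gives

$$\|Y_1\|^2+\|Y_2\|^2=n. \tag{21}$$

This navigator therefore has $2\dot{\mathcal T}_{\rm FB}\le n$, that is, $R\le R_\lambda$.

### The Hankel operator is a contraction

We apply Eq. 14 with

$$\hat\varphi=\Omega-b,\qquad \Omega=A/N.$$

The functions $\Omega$ and $1/\Omega$ are bounded and analytic, $\hat\varphi\in\mathcal H^2$, and $|\Omega|^2=b^2-r$ on the axis. We must prove $\|\Gamma\|\le1$.

*First, $b\le1+\lambda$.* By monotonicity, it suffices to show that $\langle\log r\rangle_\lambda\ge0$ at the trial value $b=1+\lambda$. At that value, $p=b^2/r$ solves $p^2=(\omega^2-2\lambda)p+b^2$. Expanding $(p-\omega^2-1)^2\ge0$ gives

$$r\ge\frac{b^2(\omega^2+2b)}{(\omega^2+1)^2+b^2}=|A_1(i\omega)|^2,\qquad A_1(s)=\frac{b\,(s+c_1)}{s^2+c_3s+c_2},$$

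where $c_1=\sqrt{2b}$, $c_2=\sqrt{1+b^2}$ and $c_3=\sqrt{2+2c_2}$. By the Poisson formula it is enough that $A_1(\lambda)\ge1$, which rearranges to

$$\lambda+c_1-c_2\ge\lambda(c_3-c_1).$$

Put $d=c_2-\lambda>0$. Since $c_2^2-c_1^2=\lambda^2$, the left side equals $\lambda(c_1+d)/(c_1+c_2)$. Since $c_3^2=c_1^2+2d$, the right side is at most $\lambda d/c_1$. It remains to check $c_1^2\ge dc_2$, and indeed $dc_2=c_1^2-\lambda d$.

*Second, a reduction to a pointwise inequality.* Return to the true $b$, and set

$$q=r/b,\qquad z=\omega/\sqrt b,\qquad \delta=1-1/b\in(0,1),\qquad \mu=(b^2-1-\lambda^2)/b.$$

Eq. 4 and the bound $\lambda\ge b-1$ become

$$z^2q=1+\mu q-q^2,\qquad \mu\le2\delta. \tag{22}$$

For real $g,h$ we have $(g,\Gamma h)=(\varphi,g*h)$. By (c), for every bounded analytic $\theta$,

$$(g,\Gamma h)=\int\Omega\,\overline{\hat g\hat h}\,\frac{d\omega}{2\pi}
=\int\Big(\Omega-\overline{(b^2-b\theta)/\Omega}\Big)\overline{\hat g\hat h}\,\frac{d\omega}{2\pi}. \tag{23}$$

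The bracket has modulus $b|\theta-q|/|\Omega|$. So $\|\Gamma\|\le1$ follows if we find $\theta$ with

$$|\theta-q|^2\le1-(1-\delta)q\quad\text{on the axis}. \tag{24}$$

*Third, the choice of $\theta$.* If $\mu\le0$, then $q\le1$ and $\theta=1$ works. If $\mu>0$, take

$$\theta(s)=1+\frac{\delta}{1+s\sqrt{2/b}}.$$

After multiplication by $z^2+\frac12$ and use of Eq. 22, Eq. 24 becomes

$$(1+\mu q-q^2)(q-1-\delta)+\tfrac12\Pi(q)\le0,\qquad \Pi(q)=(q-1-\delta)^2+(1-\delta)q-1.$$

The factor $1+\mu q-q^2$ is nonnegative. The function $\Pi$ is convex, with $\Pi(0)\le3\delta$, $\Pi(1)\le0$ and $\Pi(1+\delta)\le0$. There are three cases.

- For $0<q<1$, convexity gives $\Pi\le3\delta(1-q)$. The first term is at most $-(1-q)(1+q)(1+\delta-q)\le-2\delta(1-q)$, so the sum is negative.
- For $1\le q\le1+\delta$, both terms are nonpositive.
- For $q=1+\delta+w$ with $w>0$, put $V=\delta^2-2w-w^2$. Since $\mu\le2\delta$, we have $0\le1+\mu q-q^2\le V$, and hence $w\le\frac12$. Also $\Pi=w^2+(1-\delta)w-\delta^2\le-V$. The sum is at most $V(w-\frac12)\le0$.

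This proves $\|\Gamma\|\le1$.

### The lower bound is attained

On the axis, Eq. 19 gives

$$\Omega\,\overline{M_W}=Y_1+\lambda\overline N,\qquad \Omega\,\overline{M_B}=Y_2+\overline{sN-1}.$$

Both $N$ and $sN-1$ lie in $\mathcal H^2$. By Eq. 23 and (c), $\Gamma m_W$ and $\Gamma m_B$ therefore have transforms $Y_1$ and $Y_2$. In particular, $(\varphi,m_B)=(\Gamma m_B)(0)=n$. With Eq. 21,

$$\mathcal L(m_W,m_B)=\frac1{\lambda\eta_\lambda}+\lambda R_\lambda. \tag{25}$$

The allowed variations in Eq. 14 are $(\lambda h,h')$ with $h,h'\in L^2$ and $h(0)=0$. Half the first variation of $\mathcal L$ at $(m_W,m_B)$ is $\int\Psi\,\overline{\hat h}\,d\omega/2\pi$, where

$$\begin{aligned}
\Psi&=\lambda M_W-sM_B-s(\Omega-b)-\lambda\Omega\overline{Y_1}+s\Omega\overline{Y_2}\\
&=A+bs+\Omega/\overline N=A(1+1/S)+bs=b\,\overline{(b/A-s)}.
\end{aligned}$$

We used Eq. 20, then $1+1/S=b^2/|A|^2$ and $\bar s=-s$.

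The function $b/A-s$ is bounded and analytic. Also, $\hat h$ is the product of the $\mathcal H^2$ functions $(1+s)^{-1}$ and $(1+s)\hat h$. By (c), the first variation vanishes. Since $\mathcal L$ is convex, Eq. 25 is the infimum in Eq. 14.

This proves Eq. 6. Applying Eq. 6 to the navigator constructed above shows that its $R$ equals $R_\lambda$. The remaining statements are proved in the Supporting Information.

## Supporting Information

### Shape and limits of the frontier

*The one-variable navigator.* In the units of Eq. 13, it reads $du=-Fu\,dt-jF\,dy$. The Lyapunov equation gives $\sigma_x^2=1/(2F)+(1+j^2)/(2\lambda j)$. The conditional variance of $u$ obeys $\dot P=-2FP+j^2F^2-P^2$, so $2\dot{\mathcal T}_{\rm FB}=F(\sqrt{1+j^2}-1)$. This confirms Eq. 11.

These navigators have $\eta>0$ at arbitrarily small $R$. Inserting them in Eq. 6 shows that $R_\lambda\to0$ as $\lambda\to\infty$.

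*Monotonicity.* For $\lambda<\lambda'$, applying Eq. 6 in both directions gives

$$\lambda^2(R_\lambda-R_{\lambda'})\le\frac1{\eta_{\lambda'}}-\frac1{\eta_\lambda}\le\lambda'^2(R_\lambda-R_{\lambda'}).$$

Thus $\eta_\lambda$ is a strictly increasing function of $R_\lambda$. Both are continuous and monotone in $\lambda$, and as Stieltjes measures

$$d(1/\eta_\lambda)=-\lambda^2\,dR_\lambda. \tag{26}$$

Below, $q_\mu(z)$ denotes the positive root of Eq. 22.

*Strong feedback.* As $\lambda\to0$, the bounds $1<b\le1+\lambda$ give $b\to1$, $\mu\to0$ and $\eta_\lambda\to1$. By dominated convergence,

$$\lambda R_\lambda\to\frac1{2\pi}\int\log(1+q_0)\,dz=c_0.$$

The last equality follows by integrating by parts and substituting $q_0=w^2$. Integrating Eq. 26 from $0$ gives $1/\eta_\lambda-1\sim c_0\lambda$, which is the second limit in Eq. 10. We have also shown that $R_\lambda$ takes every positive value, which completes Result 1.

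*Weak feedback.* Since $\langle\log(\omega^2/\lambda^2)\rangle_\lambda=0$, the condition on $b$ can be written as

$$\int\frac{\log(z^2q_\mu)}{1+bz^2/\lambda^2}\,dz=-\frac{\pi\lambda}{\sqrt b}\log\frac{b^2}{\lambda^2}. \tag{27}$$

If $\mu\le0$, the left side is negative by Eq. 22, so $b>\lambda$ and $\mu>-1$. Hence $-1<\mu<2$ always, and $b=\lambda+O(1)$ as $\lambda\to\infty$. The right side of Eq. 27 then tends to zero.

By dominated convergence, $\mu$ tends to the root $\mu_*$ of $\int\log(z^2q_\mu)\,dz=0$. This root is unique because $q_\mu$ increases with $\mu$. Eq. 5, followed by integration of Eq. 26 from infinity, gives

$$\frac1{\eta_\lambda}\sim v_*\lambda^{1/2},\qquad R_\lambda\sim\frac{v_*}3\lambda^{-3/2},\qquad v_*=\frac1{2\pi}\int q_{\mu_*}\,dz. \tag{28}$$

Eliminating $\lambda$ gives the first limit in Eq. 10.

*Evaluation of $v_*$.* Put $\Delta=(z^2-\mu)^2+4$, $\nu=\sqrt{\mu^2+4}$ and $\ell^2=(1+\mu/\nu)/2$. Then $q_\mu=(\sqrt\Delta-z^2+\mu)/2$ and $q_\mu'/q_\mu=-2z/\sqrt\Delta$. The substitution $z=\sqrt\nu\tan(\phi/2)$ gives

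$$\int_0^\infty\frac{dz}{\sqrt\Delta}=\frac K{\sqrt\nu},\qquad
\int_0^\infty\log(z^2q_\mu)\,dz=2\int_0^\infty\Big(\frac{z^2}{\sqrt\Delta}-1\Big)dz=2\sqrt\nu\,(K-2E).$$

So $K=2E$ at $\mu_*$. Integrating by parts and using $(z\sqrt\Delta)'=(3z^4-4\mu z^2+\nu^2)/\sqrt\Delta$, we find there

$$v_*=\frac1\pi\int_0^\infty z^2\Big(1-\frac{z^2-\mu}{\sqrt\Delta}\Big)dz=\frac{\nu^{3/2}K}{3\pi}.$$

Since $\nu^{-2}=\ell^2(1-\ell^2)$, this is Eq. 8.

### The cube-root bound at all feedback rates

Let $\mathcal J(\lambda)$ be the right side of Eq. 25, and write $[g]=\|g\|^2-\|\Gamma g\|^2$. By Eq. 14 and its attainment, $\mathcal J(\lambda)$ is the maximum of $\inf_g\mathcal L(g,g'/\lambda)$ over all $\varphi$ with $\|\Gamma\|\le1$.

Replace $g(t)$ by $g(\sqrt\lambda\,t)$ and $\varphi(t)$ by $\sqrt\lambda\,\varphi(\sqrt\lambda\,t)$. This preserves both $g(0)$ and $\|\Gamma\|$, and yields

$$\sqrt\lambda\,\mathcal J(\lambda)=\max_{\|\Gamma\|\le1}\ \inf_{g(0)=1}\Big\{[g]+\lambda^{-1}[g']+2(\varphi,g')\Big\}.$$

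Since $[g']\ge0$, this is nonincreasing in $\lambda$. By Eq. 28 its limit is $4v_*/3$. Every navigator therefore satisfies $1/\eta+\lambda^2R\ge\frac43v_*\sqrt\lambda$ for all $\lambda$.

Choosing $\lambda^{3/2}=v_*/(3R)$ gives Eq. 9. If $R=0$, let $\lambda\to\infty$ instead. This completes Result 2.

### Cells with inertia

In the units of Eq. 13, the variable $\zeta=x+v/H$ obeys $d\zeta=u\,dt+dW$. Its trajectory and that of $x$ determine each other. Steps 1 and 2 of the lower bound are therefore unchanged. In Step 3, Eq. 18 is replaced by

$$a_W(t,t')=\tilde a(t,t')-e^{-H(t-t')}-\lambda\int_{t'}^ta_B(t,t'')\,e^{-H(t''-t')}dt'',$$

where $\tilde a$ is the right side of Eq. 18.

Let $\tilde g_T$ be formed from $\tilde a$ as $g_T$ was from $a_W$. Young's inequality gives $\|\tilde g_T-g_T\|\le\xi+o(1)$, where

$$\xi=(2H)^{-1/2}+\lambda\sigma_x/H=\mathcal P_0^{-1/2}+\epsilon\sigma_x.$$

It also bounds $\int_0^t\tilde a(t,t')^2dt'$ by a constant times $1+\operatorname{Var}x_t$. So the rest of Step 3 applies to $(\tilde g_T,h_T)$.

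Because $\sqrt{[g]}$ is a seminorm bounded by $\|g\|$, replacing $g_T$ by $\tilde g_T$ raises $\mathcal L$ by at most $2\sigma_x\xi+\xi^2+o(1)$. Thus Eq. 14 holds, for every $\lambda$, with $\sigma_x+\xi$ in place of $\sigma_x$.

Since $\dot{\mathcal T}_{\rm FF}\le\kappa/2$, we have $\eta_*(2\dot{\mathcal T}_{\rm FB}/\kappa)\le\eta_*(R)$. Consequently

$$(1+\epsilon)\sqrt{\mathcal P_0/\mathcal P}+1\ \ge\ \sqrt{2/(\epsilon\,\eta_*(R))}.$$

Together with $\eta_*\le1$, this gives Eq. 12.

For attainability, steer again with $u=m_B'*dy^0$. The responses of $\zeta$ to $dW$ and $dB$ have transforms $M_W-\lambda M_B/(s+H)$ and $M_B$. The position is $\zeta$ filtered by $H/(s+H)$, which has modulus at most one. Estimating $u$ by applying $s-1/N$ to $\zeta$ changes $Y_2$ by $\lambda Y_1/(s+H)$ and leaves $Y_1$ unchanged.

So $\sigma_x^2$ and $\dot{\mathcal T}_{\rm FB}$ exceed their overdamped values by at most $O(\epsilon)$. By the lower bound just proved, both converge to those values. This completes Result 3.

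### Cells in a diverging flow

Take $1/\gamma$ as the unit of time, so that $dx=(x+u)\,dt+dW$ and $\lambda=\kappa/\gamma\le1$.

*The quantized navigator.* The Kalman error obeys $\dot P=2P+1-\lambda^2P^2$, so $\lambda^2P\le3$. The scaled estimate $\chi=\lambda\,\mathbb E[x_t|y_{[0,t]}]$ obeys $d\chi=(\chi+\lambda u)\,dt+\lambda^2P\,d\tilde B$, where $\tilde B$ is the innovation Brownian motion.

At each integer time $i$, let $n_i$ be the integer nearest to $\chi_i$. Hold $\lambda u=-e\,n_i/(e-1)$ until time $i+1$. Then $\chi_{i+1}$ is $e(\chi_i-n_i)$ plus a centered Gaussian of variance at most $9(e^2-1)/2$. Hence $\sigma_x^2$ is finite. Moreover, $\mathbb En_i^2$ and therefore the entropy of $n_i$ are bounded by absolute constants.

On $[i,i+1]$, the path of $x$ reveals $\int_i^tu\,dt'+W_t-W_i$. Conditioning on this signal alone can only raise the mean conditional variance of $u$. By (a), the feedback information accumulated on the interval is then at most the entropy of $n_i$.

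*Linear time-invariant navigators.* Suppose $u$ is a fixed causal convolution of $dy$ and $\sigma_x^2<\infty$. Then $x=m_W*dW+m_B*dB$ for some $m_W,m_B\in L^2$, whose transforms satisfy

$$(s-1)M_W-\lambda M_B=1.$$

The derivation of Eq. 16 is unaffected by the flow and does not use $\|\Gamma\|\le1$. Letting $T\to\infty$ there gives, for every $\varphi\in L^1\cap L^2$,

$$2\dot{\mathcal T}_{\rm FB}\ge2(\varphi,m_B)-\|\Gamma m_W\|^2-\|\Gamma m_B\|^2.$$

Assume $\dot{\mathcal T}_{\rm FB}$ is finite. Rescaling $\varphi$ shows that $(\varphi,m_B)$ is a bounded linear functional of $(\Gamma m_W,\Gamma m_B)$. By the Riesz theorem and $(g,\Gamma h)=(\varphi,g*h)$, there are $Y_1,Y_2\in\mathcal H^2$ with

$$(1-Y_2)M_B=Y_1M_W,\qquad \|Y_1\|^2+\|Y_2\|^2\le2\dot{\mathcal T}_{\rm FB}.$$

Choose the solution of least norm. Then $Y_1$ and $1-Y_2$ have no common zero $s_0$ in the half-plane. Otherwise, dividing both by $(s-s_0)/(s+\bar s_0)$ would lower the squared norm by $2\operatorname{Re}s_0$.

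The function $Q=(s-1)(1-Y_2)-\lambda Y_1$ satisfies $QM_W=1-Y_2$ and $QM_B=Y_1$. It therefore has no zeros in the half-plane.

Suppose $\dot{\mathcal T}_{\rm FB}$ stayed bounded along a sequence $\lambda\to0$. A subsequence of the functions $Q$ would converge locally uniformly to $(s-1)(1-Y)$ with $Y\in\mathcal H^2$. This limit vanishes at $s=1$ but not identically, which contradicts Hurwitz's theorem. Result 4 follows.
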